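\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Online Policy Iteration with Smooth Models:\\ Second-Order Average Tracking and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online abstract dynamic programming (DP), where the DP mapping changes at every time step and only a fixed number of iterations can be spent on it. The known tracking bounds are of first order in the drift $h$ per step. It is shown that unmodified online policy iteration (PI), with exact policy evaluation, is of second order on average: its error at any given state is $O(h^2\log^2(1/h))$, without an action gap and regardless of the number of states. This holds in long-run time average for monotone contractive models, and for a class of semicontractive models, whose policy costs drift smoothly. It also holds in expectation, after a logarithmic transient, for discounted Markovian decision problems that depend smoothly on a finite-dimensional parameter with bounded density, even if the path of the parameter is not smooth. For contractive models of modulus $\alpha$ with policy costs affine in time, one PI step per time from an optimal initial policy has regret at most $(1+o(1))\rho\log_{1/\alpha}^2K$ over $K$ steps, where $\rho$ bounds the drift per step. A lower bound with the same leading constant is proved for all randomized algorithms that access the revealed mappings as black boxes and perform one minimization per step. In contrast, online value iteration and online optimistic PI with boundedly many sweeps can have linear regret.
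\end{abstract}

\section{Introduction}\label{s1}

Abstract dynamic programming (DP) describes a sequential decision problem by a single monotone mapping. It thereby gives one theory for optimal control, Markovian decision problems (MDPs), stochastic shortest path (SSP) problems and related models \cite{denardo,bertsekas}. In contractive models every policy defines a contraction, whereas in semicontractive models only some policies behave in this way. The two basic methods are value iteration (VI) and policy iteration (PI). An iteration of PI is more expensive, since it evaluates a policy exactly. Although PI is a form of Newton's method \cite{puterman}, its standard dimension-free guarantee is the same linear rate as that of VI.

In many applications the mapping changes before there is time to solve the problem. Li and Xie \cite{lixie} formulated this situation as \emph{online abstract DP}, building on the fixed point tracking results of \cite{bernstein}. For contractive models, they bounded the errors of online VI, online PI and several variants in terms of the drift per step. If the drift is $h$, their bounds for VI and PI are both $O(h)$, and the sum of the errors over $K$ steps, or \emph{regret}, is $O(Kh)$. They gave no lower bounds and left semicontractive models open.

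The later tracking bounds for such problems that we know of are also of first order. In \cite{hadiji,khodadadian}, squared errors are bounded in terms of squared drifts. The bound for drifting MDPs in \cite{zhang} is the sum of a path length term, a curvature term and an inverse action gap term, and the bound in \cite{musavi} is linear in the rate of variation. Higher orders have been reached in time-varying optimization by adding a prediction step \cite{simonetto,bastianello,kamijima}, but these results rely on a smooth trajectory of solutions. In DP the optimal policy jumps, and the optimal cost has kinks, however smooth the data are.

Two basic questions therefore remain. How well can an optimal policy be tracked, and does the choice of algorithm matter? This paper shows that, although an error of first order can occur at individual times, the first-order bounds greatly overestimate the average error of PI for smooth models. The results are as follows.
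\begin{enumerate}
\item Suppose that the optimal cost drifts by at most $\rho$ per step, and that the second differences in time of the policy costs are at most $\kappa$. Put $A=2\rho+K\kappa$ and $N=2\rho K/A$. In a monotone contractive model of modulus $\alpha$, online PI with $m$ exact iterations per step and an optimal initial policy has regret at most
\begin{align}
(1+o(1))\,\frac{A}{2m^2}\log_{1/\alpha}^2N,\qquad N\to\infty,\label{headline}
\end{align}
at every state (Theorem \ref{t1}). For $\kappa=0$ this is polylogarithmic in $K$, and the regret is bounded if in addition there are finitely many states. The theorem also covers semicontractive models in which only the optimal policies are uniformly contractive.
\item Smoothness in time can be dropped for discounted MDPs that depend smoothly on a finite-dimensional parameter. Along any path with steps at most $h$, the error after a logarithmic transient is bounded by a function of the current parameter whose integral is $O(h^2\log^2(1/h))$ (Theorem \ref{t2}).
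\item The quantity (\ref{headline}), including its leading constant, is the minimax regret of randomized black-box algorithms that perform $m$ minimizations per step (Theorem \ref{t4}). Online VI and online optimistic PI with boundedly many sweeps can have linear regret when $\kappa=0$ (Theorem \ref{t3}). Even black-box access to future mappings cannot raise the order above two (Theorem \ref{t5}).
\end{enumerate}
The main idea behind the first result is that online PI, which need never solve any of the problems it sees, is at every state nearly as good as the exactly optimal policy of logarithmically many steps ago.

Section \ref{s2} states the problem. Sections \ref{s3} and \ref{s4} analyze online PI under smooth and irregular drift, and Section \ref{s5} gives the lower bounds. Section \ref{s6} contains examples, and Section \ref{s7} concludes.

\section{Problem Formulation}\label{s2}

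The notation follows \cite{bertsekas,lixie}. Let $X$ be a set of states, $U(x)$ the set of controls at $x$, and $\mathcal{M}$ the set of policies, i.e., of functions $\mu$ with $\mu(x)\in U(x)$. For a weight $\nu:X\to(0,\infty)$, let $\mathcal{B}(X)$ be the space of real functions $J$ on $X$ with
\begin{align*}
\|J\|:=\sup_{x\in X}|J(x)|/\nu(x)<\infty.
\end{align*}
Inequalities between functions are pointwise, and $\Delta^2F_k:=F_{k+1}-2F_k+F_{k-1}$ for any sequence $\{F_k\}$.

At time $k\in\{0,\ldots,K\}$, a real-valued mapping $H_k(x,u,J)$ is revealed. It defines
\begin{align*}
(T_{k,\mu}J)(x)=H_k(x,\mu(x),J),\qquad (T_kJ)(x)=\min_{u\in U(x)}H_k(x,u,J).
\end{align*}
Throughout, each $T_{k,\mu}$ maps $\mathcal{B}(X)$ into itself, and the minimum is attained for all $J\in\mathcal{B}(X)$.

\begin{assumption}[Monotonicity]\label{a1}
For every $k$ and $\mu$, $J\le J'$ implies $T_{k,\mu}J\le T_{k,\mu}J'$.
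\end{assumption}

\begin{assumption}[Contractive Optimal Policies]\label{a2}
There are constants $\alpha\in(0,1)$ and $\Lambda\ge1$, and a set of policies called \emph{regular}, such that the following hold for every $k$.
\begin{enumerate}
\item If $\mu$ is regular, then $T_{k,\mu}$ has a fixed point $J_{k,\mu}\in\mathcal{B}(X)$, and $T_{k,\mu}^iJ\to J_{k,\mu}$ pointwise as $i\to\infty$ for all $J\in\mathcal{B}(X)$.
\item If $T_{k,\mu}J\le J$ for some $J\in\mathcal{B}(X)$, then $\mu$ is regular.
\item Some regular policy $\mu_k^*$ satisfies $J_k^*:=J_{k,\mu_k^*}\le J_{k,\mu}$ for all regular $\mu$. Moreover, there is a weight $\nu_k$ with $\nu\le\nu_k\le\Lambda\nu$ such that the mappings $T_{l,\mu_k^*}$, $l\ge k$, are contractions of modulus $\alpha$ in the $\nu_k$-weighted sup-norm.
\end{enumerate}
\end{assumption}

A model is \emph{contractive} if every $T_{k,\mu}$ is a contraction of modulus $\alpha$ in $\|\cdot\|$, which is the setting of \cite{lixie}. A monotone contractive model satisfies Assumption \ref{a2} with all policies regular and $\Lambda=1$ \cite[Sec.~2.1]{bertsekas}. A semicontractive instance is given in Example \ref{e2}.

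\emph{Online PI} starts from a regular policy $\mu_0$. At time $k$, an \emph{improvement step} replaces a policy $\mu$ by a policy $\mu'$ such that
\begin{align*}
T_{k,\mu'}J_{k,\mu}=T_kJ_{k,\mu}.
\end{align*}
The policy $\mu_{k+1}$ is obtained from $\mu_k$ by $m\ge1$ such steps, before $H_{k+1}$ is revealed. The algorithm in \cite{lixie} is the case $m=1$. Write $\beta:=\alpha^m$.

If $\mu$ is regular, then $T_{k,\mu'}J_{k,\mu}\le J_{k,\mu}$. Hence $\mu'$ is regular, and iterating $T_{k,\mu'}$ gives the classical inequality $J_{k,\mu'}\le T_kJ_{k,\mu}\le J_{k,\mu}$. By monotonicity,
\begin{align}
J_{k,\mu_{k+1}}\le T_{k,\pi}^iJ_{k,\mu_k},\qquad\forall\,\pi\in\mathcal{M},\ 1\le i\le m.\label{improve}
\end{align}

The \emph{tracking error} and the \emph{regret} of a sequence of regular policies are the nonnegative functions
\begin{align*}
e_k:=J_{k,\mu_k}-J_k^*,\qquad R_K:=\sum_{k=1}^Ke_k.
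\end{align*}
A bound on $\|R_K\|$ controls the regret at every fixed state. Note that the supremum over states is taken after summing over time.

\section{Online Policy Iteration under Smooth Drift}\label{s3}

This section bounds the regret of online PI in terms of second differences of the policy costs. A similar measure of variation has been used for comparators in online learning \cite{baby}.

\begin{assumption}[Drift and Curvature]\label{a3}
There are constants $\rho>0$ and $\kappa_k\ge0$ such that
\begin{enumerate}
\item $\|J_{k+1}^*-J_k^*\|\le\rho$ for $0\le k<K$, and $\|J_{1,\mu_0^*}-J_0^*\|\le\rho$;
\item $\|\Delta^2J_{k,\mu}\|\le\kappa_k$ for $0<k<K$ and all regular $\mu$.
\end{enumerate}
\end{assumption}

The second condition concerns fixed policies only, so $J_k^*$ may have any number of kinks. Let $V$ be any number with $V\ge\sum_{k=1}^{K-1}\kappa_k$, and define
\begin{align}
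A:=2\rho+V,\qquad N:=\max\{1,\,2\rho K/A\}.\label{AN}
\end{align}

\subsection{Comparison with a Past Optimal Policy}

The first lemma is the key step. It involves the weighted averages
\begin{align*}
\bar\kappa_{s,i}:=\frac{2}{i(i+1)}\sum_{l=1}^il\,\kappa_{s+l},\qquad i\ge1,\ s+i<K.
\end{align*}

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a3}, online PI satisfies, for all $s\ge0$ and $1\le n\le K-s$,
\begin{align*}
J_{s+n,\mu_{s+n}}\le J_{s+n,\mu_s^*}+\Lambda n\Big(\beta^{n-1}\|e_{s+1}\|+\sum_{i=1}^{n-1}\beta^{n-1-i}\bar\kappa_{s,i}\Big)\nu.
\end{align*}
\end{lemma}

\begin{proof}
Put $\pi=\mu_s^*$. For $i\ge1$, let $z_i$ be the smallest nonnegative number such that
\begin{align*}
J_{s+i,\mu_{s+i}}\le J_{s+i,\pi}+i\,z_i\,\nu_s.
\end{align*}
Since $J_{s+1,\pi}\ge J_{s+1}^*$ and $\nu_s\ge\nu$, one has $z_1\le\|e_{s+1}\|$.

Fix $1\le i<n$ and $x\in X$. Set $\mu=\mu_{s+i+1}$ and
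\begin{align*}
f_l:=\big(J_{s+l,\mu}(x)-J_{s+l,\pi}(x)\big)/\nu_s(x).
\end{align*}
Optimality of $\pi$ at time $s$ gives $f_0\ge0$, and Assumption \ref{a3} gives $\Delta^2f_l\le2\kappa_{s+l}$. By (\ref{improve}) and the monotonicity and contraction of $T_{s+i,\pi}$,
\begin{align*}
J_{s+i,\mu}\le T_{s+i,\pi}^m(J_{s+i,\pi}+iz_i\nu_s)\le J_{s+i,\pi}+\beta iz_i\nu_s,
\end{align*}
so that $f_i\le\beta iz_i$. Every sequence satisfies the identity
\begin{align*}
if_{i+1}-(i+1)f_i+f_0=\sum_{l=1}^il\,\Delta^2f_l,
\end{align*}
as is seen by induction on $i$. Dividing it by $i(i+1)$ yields
\begin{align*}
\frac{f_{i+1}}{i+1}\le\frac{f_i}{i}+\bar\kappa_{s,i}\le\beta z_i+\bar\kappa_{s,i}.
\end{align*}
As $x$ is arbitrary, $z_{i+1}\le\beta z_i+\bar\kappa_{s,i}$. The claim follows by iterating this inequality and using $\nu_s\le\Lambda\nu$.
\end{proof}

No first difference enters the recursion for $z_i$. The reason is that a policy which was no better than $\pi$ at time $s$, and is hardly worse now, cannot be deteriorating quickly relative to $\pi$.

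It remains to bound the loss of a past optimal policy. This is a discrete form of the classical fact that tangents approximate a concave function to second order on average, see, e.g., \cite{rote}. The loss from keeping the previous optimal policy of an MDP is also studied in \cite{hidajat}. Set $J_{-1}^*:=J_{-1,\mu_0^*}:=2J_0^*-J_{1,\mu_0^*}$ and $\kappa_0:=0$, and define
\begin{align*}
C_t:=\kappa_t\nu-\Delta^2J_t^*,\qquad 0\le t<K.
\end{align*}

\begin{lemma}\label{l2}
Under Assumptions \ref{a2} and \ref{a3}, for all $0\le s<k\le K$, one has $C_s\ge0$ and
\begin{align}
\sum_{t=s}^{k-1}C_t&\le\Big(2\rho+\sum_{t=s}^{k-1}\kappa_t\Big)\nu,\label{budget}\\
J_{k,\mu_s^*}-J_k^*&\le\sum_{t=s}^{k-1}(k-t)C_t.\label{stale}
\end{align}
\end{lemma}

\begin{proof}
For $t\ge s-1$, let $\phi_t:=J_{t,\mu_s^*}-J_t^*$. Then $\phi_t\ge0$, $\phi_s=0$, and $\Delta^2\phi_t\le C_t$ for $s\le t<K$. In particular, $C_s\ge\phi_{s+1}+\phi_{s-1}\ge0$. Inequality (\ref{stale}) follows from
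\begin{align*}
\phi_k=-(k-s)\phi_{s-1}+\sum_{t=s}^{k-1}(k-t)\Delta^2\phi_t.
\end{align*}
Finally, $-\sum_{t=s}^{k-1}\Delta^2J_t^*=(J_s^*-J_{s-1}^*)-(J_k^*-J_{k-1}^*)\le2\rho\nu$, which gives (\ref{budget}).
\end{proof}

\subsection{Regret Bound}

The two lemmas lead to the main upper bound. The integer $w$ below is used only in the analysis.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $\bar N:=\min\{N,|X|\}$. If $w$ is a positive integer with $4\Lambda\bar Nw^2\beta^{w-1}\le1$, then online PI satisfies
\begin{align}
\|R_K\|\le\frac{w(w+3)}{2}A+\frac{6\Lambda wV}{1-\beta}+\frac{2\Lambda\|e_1\|}{(1-\beta)^2}.\label{main}
\end{align}
In particular, for fixed $\beta$ and $\Lambda$, and $\bar N\to\infty$,
\begin{align}
\|R_K\|\le\frac A2\big(\log_{1/\beta}\bar N+O(\log\log\bar N)\big)^2+\frac{2\Lambda\|e_1\|}{(1-\beta)^2}.\label{asym}
\end{align}
\end{theorem}

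\begin{proof}
For $1\le k\le K$, apply Lemmas \ref{l1} and \ref{l2} with $n=\min\{k,w\}$ and $s=k-n$. This gives
\begin{align}
e_k\le F_k+\xi_k\nu,\qquad F_k:=\sum_{t=s}^{k-1}(k-t)C_t,\label{split}
\end{align}
where $\xi_k$ is the coefficient of $\nu$ in Lemma \ref{l1}.

First, consider $F_k$. In $\sum_kF_k$, each $C_t$ has total weight at most $1+\cdots+w$. Hence (\ref{budget}) gives
\begin{align}
\sum_{k=1}^KF_k\le\frac{w(w+1)}{2}A\nu.\label{sumF}
\end{align}
Since $F_k\ge0$, it follows that $\sum_k\|F_k\|\le|X|w^2A$. By (\ref{budget}) one also has $\|F_k\|\le w(2\rho+\sum_{t=s}^{k-1}\kappa_t)$, so $\sum_k\|F_k\|\le2\rho Kw+w^2V\le2Nw^2A$. Therefore
\begin{align}
\sum_{k=1}^K\|F_k\|\le2\bar Nw^2A.\label{sumnorm}
\end{align}

Next, consider $\xi_k$. Let $S:=\sum_{k=1}^K\|e_k\|$ and $\eta:=\Lambda w\beta^{w-1}$. Since $\sum_{i\ge l}\frac{2l}{i(i+1)}=2$, one has $\sum_i\bar\kappa_{0,i}\le2V$, and thus
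\begin{align*}
\sum_{k\le w}\xi_k\le\frac{\Lambda\|e_1\|}{(1-\beta)^2}+\frac{2\Lambda wV}{1-\beta}.
\end{align*}
The weights in $\bar\kappa_{s,i}$ sum to one and do not depend on $s$. So $\sum_s\bar\kappa_{s,i}\le V$ for each $i$, and
\begin{align*}
\sum_{k>w}\xi_k\le\eta S+\frac{\Lambda wV}{1-\beta}.
\end{align*}
Consequently,
\begin{align}
\sum_{k=1}^K\xi_k\le E+\eta S,\qquad E:=\frac{\Lambda\|e_1\|}{(1-\beta)^2}+\frac{3\Lambda wV}{1-\beta}.\label{sumxi}
\end{align}

Taking norms in (\ref{split}) and using (\ref{sumnorm}) and (\ref{sumxi}) gives $S\le2\bar Nw^2A+E+\eta S$. The hypothesis on $w$ says that $4\bar Nw\eta\le1$. Hence $\eta\le1/4$, $S\le4\bar Nw^2A+2E$, and $\eta S\le wA+E$. Summing (\ref{split}) pointwise and using (\ref{sumF}) and (\ref{sumxi}) now yields
\begin{align*}
\|R_K\|\le\frac{w(w+1)}2A+wA+2E,
\end{align*}
which is (\ref{main}). The smallest admissible $w$ is $\log_{1/\beta}\bar N+O(\log\log\bar N)$, and $V\le A$, so (\ref{asym}) follows.
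\end{proof}

\begin{remark}
For contractive models and $m=1$, Theorem 2 of \cite{lixie} states that $\|e_k\|\le\alpha^k\|e_0\|+(\gamma_1+\gamma_2)/(1-\alpha)$, where $\gamma_1$ and $\gamma_2$ bound the first differences of the policy costs and of the optimal cost. The resulting regret bound is linear in $K$. When the policy costs are affine in time, Theorem \ref{t1} replaces it by $O(\rho\log^2(2\min\{K,|X|\}))$, apart from the initial error. Second order could also be obtained by storing a mapping and solving it to high accuracy while an old policy is kept in use. Theorem \ref{t1} shows that online PI needs neither a stored mapping nor a tuned waiting time.
\end{remark}

\begin{remark}
The curvature term cannot be omitted. For one state, controls $u\in\{0,\ldots,K\}$ and $H_k(x,u,J)=\rho|k-u|$, online PI has $e_k=\rho$ at every $k\ge1$. This $H_k$ is a maximum of two functions affine in $k$. Thus smooth data do not suffice in minimax control, where the cost of a fixed policy can itself have kinks.
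\end{remark}

\section{Online Policy Iteration under Irregular Drift}\label{s4}

This section removes smoothness in time when the drift is caused by a finite-dimensional parameter, such as the position of a moving target. Let $X$ be countable and $\nu\equiv1$. Consider discounted MDPs with stage cost vectors $g_\mu(\theta)$ and transition matrices $P_\mu(\theta)$, indexed by $\theta\in[-1,2]^D$. Denote their policy costs and optimal costs by $J_\mu(\theta)$ and $J^*(\theta)$. A path $\{\theta_k\}$ defines the online problem
\begin{align*}
T_{k,\mu}J=g_\mu(\theta_k)+\alpha P_\mu(\theta_k)J.
\end{align*}

\begin{assumption}[Smooth Parametrization]\label{a4}
There is $a\ge1$ such that the following hold for all $\mu$ and $x$.
\begin{enumerate}
\item The function $\theta\mapsto J_\mu(\theta)(x)$ is twice continuously differentiable. It is bounded in absolute value by $a$, and so are its first and second derivatives along each direction of unit $\ell_1$-norm.
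\item In the induced sup-norm, $\|P_\mu(\theta)-P_\mu(\theta')\|\le a|\theta-\theta'|_1$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t2}
Let Assumption \ref{a4} hold. Let $h\in(0,1)$ and $w:=\lceil2\log_{1/\alpha}(1/h)\rceil$ satisfy $2wh\le1$. There is a function $\Psi:[0,1]^D\times X\to[0,\infty)$, continuous in $\theta$, such that
\begin{align}
\int_{[0,1]^D}\Psi(\theta,x)\,d\theta\le\frac{192Da^2}{1-\alpha}\,w^2h^2,\qquad\forall x\in X,\label{int}
\end{align}
and such that, for every initial policy and every path in $[0,1]^D$ with $|\theta_{k+1}-\theta_k|_1\le h$, online PI satisfies
\begin{align*}
e_k(x)\le\Psi(\theta_k,x),\qquad\forall k\ge w,\ x\in X.
\end{align*}
\end{theorem}

\begin{proof}
Fix $k\ge w$, and put $\pi=\mu_k^*$ and $r=2wh$. Let $\mathcal{O}$ be the closed $\ell_1$-ball of radius $r$ around $\theta_k$. Its vertices are $\theta_k\pm r\mathbf{1}_i$, where $\mathbf{1}_i$ is the $i$th unit vector. For a vertex $v$, let $W_v:=J_\pi(v)-J^*(v)$, and put $W:=\sum_vW_v$. Below, $k-w\le t\le k$, so that $|\theta_t-\theta_k|_1\le r/2$.

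Both $J_\pi$ and $J^*$ are $a$-Lipschitz and they agree at $\theta_k$, so $0\le W_v\le2ar$. The inequality $J^*(v)\le g_\pi(v)+\alpha P_\pi(v)J^*(v)$ gives $\alpha P_\pi(v)W_v\le W_v$. Replacing $P_\pi(v)$ by $P_\pi(\theta_t)$ and summing over the $2D$ vertices yields
\begin{align}
\alpha P_\pi(\theta_t)W\le W+\delta',\qquad\delta':=8Da^2r^2.\label{super}
\end{align}

Let $G_\mu$ be the first-order Taylor polynomial of $J_\mu-J_\pi$ at $\theta_k$. On $\mathcal{O}$, it differs from $J_\mu-J_\pi$ by at most $\delta:=ar^2$. At each vertex, $J_\mu(v)-J_\pi(v)\ge-W_v\ge-W$. Thus the affine function $G_\mu+W+\delta$ is nonnegative at the vertices, and hence on all of $\mathcal{O}$. For $t<k$, the point $\theta':=\theta_t-w(\theta_{t+1}-\theta_t)$ lies in $\mathcal{O}$, and $\theta_t=(w\theta_{t+1}+\theta')/(w+1)$. Nonnegativity at $\theta'$ therefore gives, for every $\mu$,
\begin{align}
G_\mu(\theta_{t+1})+W+\delta\le(1+1/w)\big(G_\mu(\theta_t)+W+\delta\big).\label{harnack}
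\end{align}

Put $Y_t:=G_{\mu_t}(\theta_t)$. Inequality (\ref{improve}) with $i=1$ implies $G_{\mu_{t+1}}(\theta_t)\le\alpha P_\pi(\theta_t)Y_t+2\delta$. Together with (\ref{harnack}), this gives
\begin{align}
Y_{t+1}+W\le(1+1/w)\big(\alpha P_\pi(\theta_t)Y_t+W+3\delta\big).\label{Yrec}
\end{align}
Define $\chi_t:=(1+1/w)^{t-k+w}\in[1,3)$, $\zeta_{k-w}:=2a+\delta$, and $\zeta_{t+1}:=\alpha\zeta_t+\delta'+3\delta$. We claim that
\begin{align*}
Y_t\le(\chi_t-1)W+\chi_t\zeta_t.
\end{align*}
This is clear for $t=k-w$. If it holds at $t$, then by (\ref{super}) the last factor in (\ref{Yrec}) is at most $\chi_t(W+\zeta_{t+1})$, and the claim follows at $t+1$.

Now $Y_k=e_k$. Since $\alpha^w\le h^2\le r^2$,
\begin{align*}
\zeta_k\le2a\alpha^w+\frac{\delta'+4\delta}{1-\alpha}\le\frac{14Da^2r^2}{1-\alpha}.
\end{align*}
Define
\begin{align*}
S_i(\theta):=2J^*(\theta)-J^*(\theta+r\mathbf{1}_i)-J^*(\theta-r\mathbf{1}_i)+ar^2.
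\end{align*}
The bound on the second derivative of $J_\pi$ shows that $0\le W_{\theta_k+r\mathbf{1}_i}+W_{\theta_k-r\mathbf{1}_i}\le S_i(\theta_k)$. Since $\theta_k$ can be any point of $[0,1]^D$, each $S_i$ is nonnegative there. Hence $e_k\le2W+3\zeta_k\le\Psi(\theta_k,\cdot)$, where
\begin{align*}
\Psi(\theta,\cdot):=2\sum_{i=1}^DS_i(\theta)+\frac{42Da^2r^2}{1-\alpha}.
\end{align*}

To integrate $S_i$, fix $x$ and all coordinates except the $i$th, and denote that coordinate by $y$. The function $\psi(y):=J^*(\theta+r\mathbf{1}_i)(x)-J^*(\theta)(x)$ satisfies $|\psi|\le ar$, and $S_i(\theta)(x)=\psi(y-r)-\psi(y)+ar^2$. The integral over $y\in[0,1]$ is
\begin{align*}
\int_{-r}^0\psi-\int_{1-r}^1\psi+ar^2\le3ar^2.
\end{align*}
The integral of $\Psi$ is thus at most $48Da^2r^2/(1-\alpha)$, which is (\ref{int}).
\end{proof}

\begin{remark}
Suppose that the path is random and that $\theta_k$ has a density bounded by $\bar p$ at one given time $k\ge w$. Then the expected error at that time is $O(\bar pDh^2\log^2(1/h))$ at every state. Apart from the step bound, nothing is required of how the path arrived at $\theta_k$. The role of the density is similar to that of the perturbation in smoothed analysis \cite{spielman}.
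\end{remark}

\section{Lower Bounds}\label{s5}

This section shows that Theorem \ref{t1} is sharp and that its conclusion fails for the other classical algorithms. Let $\mathcal{C}(\rho,\kappa)$ be the class of monotone contractive models of modulus $\alpha$, with $\nu\equiv1$, that satisfy Assumption \ref{a3} with $\kappa_k=\kappa$ for $0<k<K$. All hard instances below are finite deterministic discounted problems with time-invariant dynamics. A control for which $H_k$ does not depend on $J$ terminates the process.

\subsection{Online Value Iteration and Optimistic Policy Iteration}

Call an algorithm an \emph{$\bar m$-sweep method} if it has the following form. It keeps one cost function, initially $J_0^*$. At time $k$, it applies to this function at most $\bar m$ mappings of the form $T_k$ or $T_{k,\mu}$. It chooses each policy $\mu_k$ to attain the minimum in $T_lJ$, where $l\in\{k-1,k\}$ and $J$ is one of the functions held during time $l$. This includes the online VI and online optimistic PI of \cite{lixie} with bounded iteration counts, VI being equipped with its greedy policies.

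\begin{theorem}\label{t3}
For every $\bar m$ and $\rho$, there is a two-state model in $\mathcal{C}(\rho,0)$ on which every $\bar m$-sweep method has $\|R_K\|\ge(K-1)\alpha^{\bar m+1}\rho/2$.
\end{theorem}

\begin{proof}
Put $c=\alpha^{\bar m+1}\rho/2$. State $1$ has one control, with $H_k=(1-\alpha)\rho k+\alpha J(1)$, so $J_k^*(1)=\rho k$. State $0$ has a control ``go'' with $H_k=\alpha J(1)$ and a control ``stop'' with $H_k=\alpha\rho k-c$. Stopping is always optimal, and going loses $c$.

The lag $\rho k-J(1)$ is initially zero. It is multiplied by $\alpha$ in each sweep, and increases by $\rho$ when time advances. It is therefore at least $\alpha^{\bar m}\rho$ throughout every time $k\ge1$. Thus ``go'' is the unique minimizer at these times, and $e_k(0)=c$ for all $k\ge2$.
\end{proof}

\subsection{Arbitrary Online Algorithms}

A \emph{black-box algorithm} is given $X$, the sets $U(x)$, the constants $\alpha,\rho,\kappa,K$, and the policy $\mu_0^*$. At each time $k<K$ it makes the following queries, adaptively and possibly at random, and then outputs $\mu_{k+1}$.
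\begin{enumerate}
\item At most $m$ \emph{minimization queries} $(l,J)$ with $l\le k$. The answer is $T_lJ$ together with a minimizing policy, ties being resolved by the model.
\item At most $q$ \emph{evaluation queries} $(l,\mu,J)$ with $l\le k$. The answer is $T_{l,\mu}J$ together with $J_{l,\mu}$.
\end{enumerate}
Here $q\ge m$ is any finite number, which may depend on $K$ but not on the model. The functions $J$ are unrestricted, and memory and other computation are free. Online PI is such an algorithm. Let $R_K^*$ be the infimum, over black-box algorithms, of the supremum of $\mathbb{E}R_K(x)$ over models in $\mathcal{C}(\rho,\kappa)$ and states $x$.

The hard instances use a form of pointer chasing \cite{nisan}. A chain of states gives a lower bound for first-order methods in stationary MDPs \cite{goyal}. Here the chain must also be hidden from arbitrary queries.

A \emph{maze of depth $j$} consists of disjoint finite ordered sets $L_0,\ldots,L_j$, called levels, with $|L_0|=|L_j|=1$. The elements of $L_0,\ldots,L_{j-1}$ are states. The element $*$ of $L_j$ stands for termination, and $J(*):=0$. For $1\le i\le j$, each $y\in L_i$ has a \emph{label}, drawn independently and uniformly from $L_{i-1}\times\{1,\ldots,Z\}$. The first component of the label is the \emph{parent} of $y$.

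A state $x\in L_{i-1}$ has some \emph{public} controls, which do not depend on the labels. One of them is ``stop'', with $H_k=0$. For every $(y,z)\in L_i\times\{1,\ldots,Z\}$, it also has a \emph{hidden} control with
\begin{align*}
H_k(x,(y,z),J)=\begin{cases}c_i(k)+\alpha J(y),&\text{if the label of $y$ is $(x,z)$},\\0,&\text{otherwise},\end{cases}
\end{align*}
where the $c_i$ are given functions. Ties are resolved by a fixed order that puts the public controls first and sorts the hidden controls by $y$.

The \emph{hidden path} is defined by $y_j=*$ and by letting $y_{i-1}$ be the parent of $y_i$. A policy \emph{solves} the maze if, at each $y_{i-1}$, it uses the hidden control that leads to $y_i$. Level $i$ is \emph{masked at $l$} if, for all $J$, $x\in L_{i-1}$ and $y\in L_i$, some public control $u$ satisfies $H_l(x,u,J)\le c_i(l)+\alpha J(y)$.

\begin{lemma}\label{l3}
Given $j\ge2$, $Q\ge1$ and $\epsilon>0$, the sizes $|L_i|$ and $Z$ can be chosen so that the following holds. Suppose that a model contains the maze, and that the rest of the model and the initial policy are independent of its labels. Suppose that an algorithm makes at most $Q$ queries and outputs in total, with arbitrary indices $l$. Then, with probability at least $1-\epsilon$, every output that solves the maze is preceded by $j$ distinct minimization queries whose indices $l_j,\ldots,l_1$, in chronological order, are such that level $i$ is not masked at $l_i$.
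\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Both constructions below consist of $B$ independent mazes and a root $x_0$ with controls $b\in\{1,\ldots,B\}$, where
\begin{align}
H_k(x_0,b,J)=f_b(k)+\alpha J(x_b)\label{root}
\end{align}
and $x_b$ is the state in level $0$ of maze $b$. Seen from the root, a cost incurred at a state of level $i-1$ is discounted by $\alpha^i$. In Lemma \ref{l3}, take $Q=(m+q+1)K$.

\begin{theorem}\label{t4}
Fix $\alpha$ and $m$, and let $A=2\rho+K\kappa$ and $N=2\rho K/A$. As $N\to\infty$, uniformly in $\rho,\kappa,K$ and $q$,
\begin{align}
R_K^*=\frac A2\big(\log_{1/\beta}N+O(\log\log N)\big)^2.\label{minimax}
\end{align}
The upper bound is attained by online PI started from $\mu_0^*$, if it keeps the current control whenever that control is a minimizer.
\end{theorem}

\begin{proof}
With this tie rule, $\mu_1=\mu_0^*$ and $\|e_1\|\le2\rho\le A$. The upper bound then follows from Theorem \ref{t1} with $V=K\kappa$, taking the smallest $w$ with $4Nw^2\beta^{w-1}\le1$.

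For the lower bound, let $d$ be the largest integer such that
\begin{align}
6d^3\beta^{-d}\le N.\label{d}
\end{align}
Then $d=\log_{1/\beta}N-O(\log\log N)$, and it suffices to prove $R_K^*\ge A(d-2)^2/2$ for $d\ge2$. Put
\begin{gather*}
j=md,\qquad B=\lfloor K/d^2\rfloor-1,\qquad t_b=bd^2,\\
\bar\rho=(1-1/d)\rho,\qquad\lambda=\kappa+2\bar\rho/K,\qquad\sigma=\lambda(d^2-d).
\end{gather*}
Note that $K\ge N$ and $(1-1/d)A/K\le\lambda\le A/K=2\rho/N$.

In maze $b$, let ``stop'' be the only public control, let $c_i=0$ for $i<j$, and let $c_j(k)=-\alpha^{-j}\sigma(k-t_b)$. In (\ref{root}), take
\begin{align*}
f_b(k)=\frac\kappa2k^2+\bar\rho k-\lambda d^2\sum_{b'=1}^{b-1}(k-t_{b'}-d).
\end{align*}
A policy that selects $b$ at the root has cost $\bar f_b(k):=f_b(k)-\sigma(k-t_b)$ there if it solves maze $b$, and cost $f_b(k)$ otherwise. For real $k$,
\begin{align}
f_b-\bar f_b=\sigma(k-t_b),\qquad\bar f_b-f_{b+1}=\lambda d(k-t_{b+1}),\qquad f_{b+1}-f_b=\lambda d^2(t_b+d-k).\label{diffs}
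\end{align}
These identities give two chains of inequalities:
\begin{align}
f_{b'}\ge\bar f_{b'}\ge f_{b'+1}\ge\cdots\ge f_b\ge\bar f_b,&\qquad b'<b,\ k\ge t_b,\label{past}\\
\bar f_{b'}\ge f_{b'}\ge\cdots\ge f_{b+1}\ge\bar f_b,&\qquad b'>b,\ k\le t_{b+1}.\label{future}
\end{align}
Hence $J_k^*(x_0)$ equals $\bar f_b(k)$ on $[t_b,t_{b+1}]$ and $\bar f_B(k)$ on $[t_B,K]$. By (\ref{diffs}), it equals $f_1(k)$ on $[0,t_1]$.

Next, we check that the model lies in $\mathcal{C}(\rho,\kappa)$. All second differences of policy costs equal $\kappa$ at the root and zero elsewhere. Inside the mazes, their slopes are at most $\alpha^{-j}\sigma\le2\rho d^2\beta^{-d}/N\le\rho$ in absolute value. At the root,
\begin{align*}
\bar f_b'(k)=\bar\rho(1-2k/K)+\lambda(k-t_b+d),\qquad f_1'(k)=\bar\rho(1-2k/K)+\lambda k.
\end{align*}
On the intervals just listed, the last terms lie in $[0,3\lambda d^2]$, and $3\lambda d^2\le\rho/d$ by (\ref{d}). So the slope of $J_k^*(x_0)$ lies in $[-\rho,\rho]$. Take for $\mu_0^*$ the policy that selects $b=1$ and stops elsewhere. It is independent of the labels and optimal at times $0$ and $1$, which completes the verification of Assumption \ref{a3}.

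Now apply Lemma \ref{l3} with $\epsilon=1/d$. Level $j$ of maze $b$ is masked at every $l\le t_b$. The $j$ queries in the lemma must therefore all be made at times after $t_b$. For $1\le i\le d$, at most $m(i-1)<j$ such queries precede the output $\mu_{t_b+i}$. Thus, with probability at least $1-1/d$, none of $\mu_{t_b+1},\ldots,\mu_{t_b+d}$ solves maze $b$.

At $k=t_b+i$ one has $f_{b+1}\ge f_b$ by (\ref{diffs}). By (\ref{past}) and (\ref{future}), a policy that does not solve maze $b$ then costs at least $f_b(k)=J_k^*(x_0)+\sigma i$ at the root. It follows that
\begin{align*}
\mathbb{E}R_K(x_0)\ge(1-1/d)\,B\sigma\,d^2/2.
\end{align*}
Since $Bd^2\ge K-2d^2\ge(1-1/d)K$, one has $B\sigma\ge(1-1/d)^3A$, and so
\begin{align*}
\mathbb{E}R_K(x_0)\ge\frac A2(1-1/d)^4d^2\ge\frac A2(d-2)^2.
\end{align*}
This expectation includes the random labels, so the same bound holds for some fixed choice of labels.
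\end{proof}

\begin{remark}
For $\kappa=0$ and $m=1$, (\ref{minimax}) reads $R_K^*=(1+o(1))\rho\log_{1/\alpha}^2K$. When $\kappa=0$, every policy cost in the hard instance has slope in $[-\rho,\rho]$. Hence the lower bound also holds under the drift conditions of \cite{lixie} with $\gamma_1=\gamma_2=\rho$. The mazes are large, and Theorem \ref{t4} makes no claim about a fixed number of states.
\end{remark}

\subsection{Algorithms with Perfect Prediction}

When the drift is affine, one may try to extrapolate the mapping and work on future problems, as in prediction-correction methods \cite{simonetto,bastianello}. Call a black-box algorithm \emph{clairvoyant} if it may spend its $mK$ minimization queries and $qK$ evaluation queries at any time and on any of the mappings $H_0,\ldots,H_K$.

\begin{theorem}\label{t5}
Let $d$ be a positive integer with $12d\alpha^{-8md}\le K$. For every randomized clairvoyant algorithm, there is a model in $\mathcal{C}(\rho,0)$ with a state $x_0$ such that
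\begin{align*}
\mathbb{E}R_K(x_0)\ge\frac{\rho d}{384m}.
\end{align*}
Thus, for fixed $\alpha$ and $m$, the worst-case regret is $\Omega(\rho\log K)$.
\end{theorem}

\begin{proof}
Put $j=8md$, $\lambda=\rho/(3K)$, $\sigma=\lambda/(8m)$, $t_b=2db$ and $B=\lfloor K/(2d)\rfloor-1$. Then $j\sigma=\lambda d$ and $B\ge K/(3d)$. In (\ref{root}), take the affine functions $f_b(k)=\lambda((k-t_b)^2-k^2)$.

In maze $b$, let $c_i=0$ for $i<j$ and $c_j=-\alpha^{-j}\sigma d$. Besides ``stop'', give each $x\in L_{i-1}$ two public controls for every $y\in L_i$, with
\begin{align*}
H_k=c_i+\alpha^{-i}\sigma\big(d\pm(k-t_b)\big)+\alpha J(y).
\end{align*}
All levels are then masked at $l$ whenever $|l-t_b|\ge d$. In particular, $\mu_0^*$ can be chosen to use only public controls, independently of the labels. All policy costs are affine in $k$. Their slopes have absolute value at most $j\alpha^{-j}\sigma\le\lambda K$ inside the mazes, and at most $2\lambda K+\lambda d\le\rho$ at the root. So the model lies in $\mathcal{C}(\rho,0)$.

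Suppose that $|k-t_b|\le d/2$. A policy that selects and solves maze $b$ costs $f_b(k)-\sigma d$ at the root. A policy that selects $b$ without solving it either fails to collect $c_j$ or uses at least one of the new public controls. It therefore costs at least $\sigma d/2$ more. For a policy that selects $b'\ne b$, put $r=|k-t_{b'}|\ge3d/2$. Its cost is at least
\begin{align*}
f_{b'}(k)-\sigma d-j\sigma r\ge f_b(k)-\sigma d+\lambda(r^2-dr-d^2/4)\ge f_b(k)-\sigma d+\lambda d^2/2.
\end{align*}
Since $\lambda d\ge\sigma$, it follows that $e_k(x_0)\ge\sigma d/2$ unless $\mu_k$ solves maze $b$. There are at least $d$ such times $k$ for each $b$.

Take $\epsilon=1/4$ in Lemma \ref{l3}. The expected number of mazes for which its conclusion holds is at least $K/(4d)$. Such a maze can be solved only after $j$ minimization queries with $|l-t_b|<d$. These intervals are disjoint, so at most $mK/j=K/(8d)$ mazes receive that many. In expectation, at least $K/(8d)$ mazes are thus never solved, and
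\begin{align*}
\mathbb{E}R_K(x_0)\ge\frac K{8d}\cdot d\cdot\frac{\sigma d}2=\frac{\rho d}{384m}.
\end{align*}
Fixing the labels completes the proof.
\end{proof}

\section{Examples}\label{s6}

\begin{example}[Discounted MDPs and Optimal Control]\label{e1}
Let $X$ be countable and
\begin{align*}
H_k(x,u,J)=g(x,u,\theta_k)+\alpha\sum_{y\in X}p_{xy}(u,\theta_k)J(y).
\end{align*}
Suppose that $g(x,u,\cdot)$ and the $\ell_1$-valued function $p_{x\cdot}(u,\cdot)$ are twice continuously differentiable, with values and derivatives bounded uniformly in $x$, $u$ and $\theta$. Differentiating $J_\mu=\sum_i\alpha^iP_\mu^ig_\mu$ term by term gives the bounds of Assumption \ref{a4} for some $a$. No regularity in $x$ or $u$ is needed.

If $\theta_k$ is the position of a target that moves by at most $h$ per step, Theorem \ref{t2} applies however sharply the target turns.

If instead the model is defined for all $\theta\ge0$ and $\theta_k=kh$ is sampled time, then Assumption \ref{a3} holds with $\rho=ah$ and $\kappa_k=ah^2$. Taking $V=Kah^2$ gives $N\le2/h$ for $h\le1$, so Theorem \ref{t1} yields
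\begin{align*}
\limsup_{K\to\infty}\frac{\|R_K\|}{K}\le(1+o(1))\,\frac a2\,h^2\log_{1/\beta}^2\frac1h,\qquad h\to0.
\end{align*}
For finite $X$, the left-hand side is also $O(h^2\log^2(2|X|))$.

The lower bounds can be read on the same scale by taking $\rho=h$, $\kappa=0$ and $K=1/h$, for which their stage costs are bounded uniformly in $h$. The worst-case average error is then $\Omega(h)$ for sweep methods and $\Omega(h^2\log^2(1/h))$ for all black-box algorithms. With perfect prediction it is still $\Omega(h^2\log(1/h))$.
\end{example}

\begin{example}[SSP Problems with Improper Policies]\label{e2}
Consider an SSP problem with finitely many states and controls, fixed transition probabilities, and at least one proper policy. Let the stage costs be $g+kg'$, positive for $0\le k\le K$, and let $\nu\equiv1$. The model is not contractive if there is an improper policy. Calling the proper policies regular, the first two parts of Assumption \ref{a2} hold, and there is an optimal proper policy $\mu_k^*$ at each time \cite{ssp}.

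Let $\nu_k(x)$ be the expected time to termination from $x$ under $\mu_k^*$, and suppose that $\nu_k\le\tau$ for all $k$, where $\tau>1$. Since $P_{\mu_k^*}\nu_k=\nu_k-1\le(1-1/\tau)\nu_k$, the third part holds with $\alpha=1-1/\tau$ and $\Lambda=\tau$. Assumption \ref{a3} holds with $\rho=\tau\max|g'|$ and $\kappa_k=0$. One can take $w=O(\tau\log(2\tau|X|))$ in Theorem \ref{t1}, which gives
\begin{align*}
\|R_K\|\le O\big(\tau^3\max|g'|\,\log^2(2\tau|X|)\big)+2\tau^3\|e_1\|
\end{align*}
with an absolute implied constant. The bound does not grow with $K$. The termination times of the other proper policies, which may be arbitrarily long, enter only through the initial error.
\end{example}

\section{Conclusion}\label{s7}

For models with smoothly varying policy costs, online PI with exact policy evaluation tracks the optimal cost to second order on average, up to a squared logarithm. Online VI and optimistic PI with boundedly many sweeps do not share this guarantee. Over the contractive class $\mathcal{C}(\rho,\kappa)$, with $\alpha$ and $m$ fixed, the regret of online PI is asymptotically minimax among black-box algorithms, including the leading constant. The upper bound extends to semicontractive models with uniformly contractive optimal policies, and a bound of the same order holds for discounted MDPs driven by an irregularly moving parameter with bounded density. It remains open whether perfect prediction can remove one logarithmic factor, and what the average tracking order is when no optimal policy is contractive.

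\section*{Appendix}

\noindent\emph{Proof of Lemma \ref{l3}:}

Write $n_i=|L_i|$, and choose
\begin{align*}
n_0=1,\qquad n_i=\lceil2jQn_{i-1}^2/\epsilon\rceil\quad(1\le i<j),\qquad Z=\Big\lceil\frac{2Q}{\epsilon}\sum_{i<j}n_i\Big\rceil.
\end{align*}
Condition on the rest of the model and on the random choices of the algorithm. The algorithm may be assumed to be defined, and to respect its budget, on every sequence of answers. We run it against a simulator that looks at, or \emph{opens}, only some of the labels.

For a minimization query $(l,J)$, the simulator treats the levels $i=1,\ldots,j$ in increasing order. If level $i$ is masked at $l$, the answer on $L_{i-1}$ comes from public controls and nothing is opened. Otherwise, the simulator scans $L_i$ in increasing order of $J$, breaking ties by the order of $L_i$, and opens every label it meets. It stops when each element of $L_{i-1}$ has appeared as a parent, or when $L_i$ is exhausted. This determines the true answer on $L_{i-1}$, since the first child found is the best child, and a hidden control with a wrong label never precedes ``stop''.

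For an evaluation query, the simulator opens nothing. It answers as if every hidden control $(y,z)$ for which the label of $y$ is unopened had value zero.

The simulated history, including the choice of the next label to open, depends only on the labels already opened. Given this history, the unopened labels are therefore independent and uniform. Two exceptional events will be excluded.

First, call a policy in an evaluation query or in an output \emph{lucky} if at some state $x$ it uses a control $(y,z)$ such that the label of $y$ is unopened and equal to $(x,z)$. For each policy and state, this has probability at most $1/Z$. So a lucky policy occurs with probability at most $\epsilon/2$. If none occurs, all simulated answers are true, and the simulated run coincides with the real one.

Second, place a pointer at $*$. Whenever the label at the pointer is opened for the first time, move the pointer to the parent. The pointer stays on the hidden path and enters each level at most once. Call a move into level $i\ge1$ \emph{bad} if the label at the new position is already open. Given the history before the move, the new position is uniform on $L_i$. Hence the probability of a bad move into level $i$ is at most $\mathbb{E}O_i/n_i$, where $O_i$ is the number of labels of $L_i$ opened in the entire simulated run.

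A scan of $L_i$ ends no later than when the newly opened labels alone have shown all $n_{i-1}$ parents. By the coupon collector bound, it opens at most $\sum_{r=1}^{n_{i-1}}n_{i-1}/r\le n_{i-1}^2$ new labels in conditional expectation. Thus $\mathbb{E}O_i\le Qn_{i-1}^2$, and the probability of any bad move is at most
\begin{align*}
\sum_{i=1}^{j-1}\frac{Qn_{i-1}^2}{n_i}\le\frac\epsilon2.
\end{align*}

Suppose now that there is no lucky policy and no bad move. Until the pointer reaches $L_0$, the label at its position is unopened, so an output that solved the maze would be lucky. Every output that solves the maze is therefore preceded by $j$ moves of the pointer. The move from level $i$ to level $i-1$ takes place in a minimization query at whose index level $i$ is not masked. That query has already treated all lower levels, so the next move takes place in a later query. These are the $j$ queries required. \hfill$\blacksquare$

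\end{document}
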